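\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Ext}{{\textstyle\bigwedge}}

\begin{document}
\title{Blind Coded Association Matches Offline Load Balancing in Shared-Cache Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider coded caching with $K$ users, each within reach of at most $h$ out of $\Lambda$ shared caches of normalized size $\gamma=t/\Lambda$. Malik, Serbetci, Parrinello and Elia showed that sending each arriving user to the least loaded of $h$ random caches increases the delay by a factor $\Theta(\log\log\Lambda)$ over perfect balance, for $K=\Theta(\Lambda)$ and fixed $\gamma$ and $h\ge2$. We ask how far the delay can be reduced if a user may keep, instead of one cache, a linear combination of its caches that has the size of one cache. We show that a random combination over a large field, drawn with no knowledge of the other users, attains with high probability the delay of the best \emph{offline} assignment of users to caches. This holds for every topology, with unchanged placement and subpacketization. When access is local and the caches of a neighborhood add up to at most a third of the library, no scheme in which users keep this much data is better by more than a constant factor. When the $h$ caches are random, a second blind scheme can outperform perfect balance. For fixed $h$ and uncoded placement, this scheme is order-optimal for every $K$ when $\gamma$ is fixed. It also attains the asymptotically optimal coding gain $\binom{t+h}{h}$ when $\gamma\to0$ and $K/(\Lambda^h\log(t+1))\to\infty$. Both of these converses hold even if users keep all their $h$ caches.
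\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{oded} caching~\cite{man} lets one transmission serve many users, provided that these users hold different side information. When many users rely on a few helper caches, two users of the same cache cannot share a transmission in this way. The delay is then governed by the most crowded caches, and the association of users to caches becomes a central part of the design.

\subsection{Shared caches and load balancing}
The optimal delay for a given association profile, under uncoded placement that is oblivious to the association, was found in~\cite{pue}. Random associations were considered in~\cite{jin}, and Malik \emph{et al.}~\cite{malik} determined their optimal average delay under uncoded placement. For fixed $\gamma$ and $K=\Theta(\Lambda)$, they showed that randomness costs a factor $\Theta(\log\Lambda/\log\log\Lambda)$. They then let each arriving user join the least loaded of $h$ candidate caches, which are either neighbors or chosen at random. For random candidates and fixed $h\ge2$, the cost drops to $\Theta(\log\log\Lambda)$. The later work~\cite{sizes} adapts the cache sizes to the user statistics.

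The order $\log\log\Lambda$ cannot be improved by another online rule~\cite{azar,vocking}. An offline assignment, made after all users are known, has constant maximum load with high probability~\cite{sanders}, but it requires users to postpone or revise their association. We show that coding gives the offline delay while each user acts once, on arrival, without learning any load.

\begin{example}\label{ex:two}
Two caches hold, respectively, the first half $W_1$ and the second half $W_2$ of every file $W$. User~1 reaches both caches. User~2 arrives later and reaches just one of them, chosen at random. Whichever cache user~1 has joined, the two users collide with probability $1/2$, and the delay is then $1$ instead of $1/2$.

Suppose instead that user~1 keeps $W_1\oplus W_2$ for every file. Let the users request files $P$ and $Q$ respectively, and let user~2 appear at cache $\lambda$. The single message $P_\lambda\oplus Q_1\oplus Q_2$ serves both. In effect, the transmitter decides afterwards which cache user~1 has joined.
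\end{example}

\subsection{Coded states and multi-access networks}
Two lines of work are closest to ours. The first is hotplug caching~\cite{ma}, where the set of active users is unknown during placement. Tuninetti~\cite{tuninetti} recently showed that coded placement attains the delay of~\cite{man} for any active set of a prescribed size, with the same subpacketization. There, a user's cache may be computed from the whole library. The case of our Theorem~\ref{th:off} in which every user reaches every cache is essentially that result, and Lemma~\ref{le:round} should be regarded as a version of it. What is new in Theorem~\ref{th:off} is that states computed from a few uncoded caches can emulate any assignment that the topology permits.

The second is multi-access caching. Muralidhar, Katyal and Rajan~\cite{mkr} obtained the coding gain $\binom{t+h}{h}$ when every set of $h$ caches serves one user. Brunero and Elia~\cite{brunero} proved this optimal under uncoded placement, and gave converses for ensembles of topologies. In those works a user has the full contents of its $h$ caches, whereas here it has the equivalent of one. Arbitrary topologies and retrieval costs are studied in~\cite{yang,huang}. Coding is used in~\cite{siavoshani} for a different form of load balancing, that of requests across servers.

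Our constructions use several known ideas. Generic matrices detect matchings~\cite{edmonds67}, and random linear combinations can replace coordinated routing~\cite{ho}. Multilinear algebra has been used for storage codes~\cite{duursma}, and derivatives of polynomials for private retrieval~\cite{wy}.

\subsection{Setting and problem statement}
A transmitter holds $N\ge K$ independent files $W^1,\dots,W^N$, each uniform on $\F_q^B$. It serves $K$ users over an error-free broadcast link. Each of $\Lambda$ caches stores at most $\gamma NB$ symbols, where $\gamma=t/\Lambda$ and $t\in[\Lambda-1]$. There are three phases.

\emph{Placement phase:} The caches are filled without knowledge of the later phases. The placement is \emph{uncoded} if every cache stores a subset of the library symbols.

\emph{Association phase:} User $k$ reaches a nonempty \emph{access set} $A_k\subseteq[\Lambda]$ with $|A_k|\le h$. We call $\A=(A_1,\dots,A_K)$ the \emph{topology}. Before the requests are known, the user acquires a \emph{state} $Z_k$. This is a function of the contents of the caches in $A_k$, and it has at most $\gamma NB$ symbols. The association is \emph{blind} if the choice of this function depends only on $A_k$ and on private randomness. Some converses will allow \emph{full states}, where $Z_k$ consists of the entire contents of the caches in $A_k$.

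\emph{Delivery phase:} User $k$ requests file $W^{d_k}$. The transmitter, which knows the requests and how each state was formed, broadcasts a message. Every user must recover its file without error from this message and its state. We do not count headers whose length is independent of $B$.

We speak of \emph{$h$ random choices} when the $A_k$ are independent, uniformly distributed $h$-subsets of $[\Lambda]$. Any randomness used by a scheme is independent of the files, the requests and the topology. Converses are proved for each value of this randomness.

\begin{remark}
In~\cite{malik}, the state $Z_k$ must be the content of a single cache in $A_k$. We drop this requirement and retain the size of the state. Our states are weighted sums of vectors supplied by the caches in $A_k$. If the links from the caches do not add their signals, the user reads these vectors and keeps only the sum.
\end{remark}

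\subsection{Metric of interest}
The delay $T(\A)$ of a scheme is the length of the broadcast divided by $B$, maximized over the requests.

An \emph{assignment} maps each user $k$ to one cache in $A_k$. Let $\mathbf L=[l_1,\dots,l_\Lambda]$ be the resulting cache loads in descending order. With the placement of~\cite{man}, the delivery used in~\cite{pue,jin,malik} takes time
\begin{equation}\label{eq:TL}
T_{\mathrm{sc}}(\mathbf L)=\sum_{\lambda=1}^{\Lambda}l_\lambda\frac{\binom{\Lambda-\lambda}{t}}{\binom{\Lambda}{t}}=\sum_{i\ge1}R(s_i),
\end{equation}
where $s_i=|\{\lambda:l_\lambda\ge i\}|$ and
\begin{equation}\label{eq:R}
R(s)=\sum_{\lambda=1}^{s}\frac{\binom{\Lambda-\lambda}{t}}{\binom{\Lambda}{t}}
=\frac{\binom{\Lambda}{t+1}-\binom{\Lambda-s}{t+1}}{\binom{\Lambda}{t}}.
\end{equation}
Here $R(s_i)$ is the duration of \emph{round} $i$, which serves the $i$th user of every cache that has one. The function $R$ is nondecreasing and concave, with $R(s)\le s$ and $R(\Lambda)=\frac{\Lambda-t}{t+1}\le\frac{1-\gamma}{\gamma}$.

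Our first benchmark is the \emph{offline delay}
\begin{equation}
\Toff(\A)=\min_{\text{assignments}}T_{\mathrm{sc}}(\mathbf L).
\end{equation}
No load balancing method in the framework of~\cite{malik} has a smaller delay on topology $\A$. Our second benchmark is $T_{min}$, the value of~\eqref{eq:TL} when all loads differ by at most one. It equals $R(K)$ for $K\le\Lambda$, and $K(1-\gamma)/(t+1)$ when $\Lambda$ divides $K$. By concavity,
\begin{equation}\label{eq:Tmin}
T_{min}\ge\max\{1,K/\Lambda\}\,R(\min\{K,\Lambda\}).
\end{equation}
Following~\cite{malik}, we call $G=E[T(\A)]/T_{min}$ the \emph{deterioration} of a scheme.

\subsection{Our contribution}
\begin{itemize}
\item In Section~\ref{sec:off}, we give a blind association that attains $\Toff(\A)$ on every topology, with high probability over a large field. For $h\ge2$ random choices, its deterioration is bounded by an absolute constant.
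\item In Section~\ref{sec:conv}, we bound the room for improvement. For states of the same algebraic form, linear delivery cannot go below $\gamma\Toff/2$. For local topologies with small enough caches, no scheme improves on $\Toff$ by more than a constant factor.
\item In Section~\ref{sec:poly}, we change the placement and go below $T_{min}$. For a fixed number $h$ of random choices and uncoded placement, we determine the order of the optimal average delay for all $K$ at fixed $\gamma$. We also determine its leading constant when $\gamma\to0$ and $K$ is sufficiently large.
\end{itemize}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\binom nr=0$ for $0\le n<r$. The Kronecker symbol is $\delta_{ik}$. For $U\subseteq[\Lambda]$, the number of users confined to $U$ is
\[
\nu(U)=|\{k:A_k\subseteq U\}|.
\]
We let $v_A$ be the number of users whose access set equals $A$, and put $\mu=\max_Av_A$.

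\section{Main Results}
\subsection{Blind association attains the offline delay}\label{sec:off}
We keep the placement of~\cite{man}. Each file $W$ is split into $\binom\Lambda t$ packets $W_S$, indexed by the $t$-subsets $S$ of $[\Lambda]$, and cache $\lambda$ stores those with $\lambda\in S$. Cache $\lambda$ can therefore form the vector $\iota_\lambda W$, indexed by the $(t-1)$-subsets $S'$, with entries
\begin{equation}\label{eq:iota}
(\iota_\lambda W)_{S'}=\begin{cases}(-1)^{|\{i\in S':\,i<\lambda\}|}\,W_{S'\cup\{\lambda\}}&\lambda\notin S',\\0&\lambda\in S'.\end{cases}
\end{equation}
User $k$ draws a \emph{coefficient vector} $c_k\in\F_q^\Lambda$. Its entries $c_{k,\lambda}$ are independent and uniform on $\F_q\setminus\{0\}$ for $\lambda\in A_k$, and zero elsewhere. The state of the user is
\begin{equation}\label{eq:state}
Z_k=\Big(\sum_{\lambda\in A_k}c_{k,\lambda}\,\iota_\lambda W^n\Big)_{n\in[N]}.
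\end{equation}
The signs in~\eqref{eq:iota} ensure that $\binom{\Lambda-1}{t-1}$ entries per file determine all the others, so that $Z_k$ has exactly the size of one cache.

\begin{theorem}\label{th:off}
For every topology $\A$, the blind states~\eqref{eq:state} admit a linear delivery with subpacketization $\binom\Lambda t$ such that
\begin{equation}\label{eq:main}
T(\A)\le\Toff(\A)\quad\text{with probability at least }1-\frac{K}{q-1}.
\end{equation}
Moreover, $T(\A)\le h\,\Toff(\A)$ for every outcome of the coefficients, and
\begin{equation}\label{eq:mean}
E[T(\A)]\le\Big(1+\frac{(h-1)\Lambda}{q-1}\Big)\Toff(\A).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:off}.
\end{proof}

We note three consequences.
\begin{itemize}
\item The theorem holds topology by topology. It therefore covers random and proximity-based choices, non-uniform cache population intensities, and correlated users, and the scheme needs no statistics.
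\item The factor in~\eqref{eq:mean} does not depend on $K$. Symbols of $O(\log\Lambda)$ bits make it $1+o(1)$.
\item For $q=2$ there is no randomness. A user simply XORs the vectors of its caches, and the delay is within a factor $h$ of the offline delay.
\end{itemize}

\begin{corollary}\label{co:G}
For $h\ge2$ random choices and all $K$, $\Lambda$ and $t$, the scheme of Theorem~\ref{th:off} has
\begin{equation}
G\le\Big(1+\frac{(h-1)\Lambda}{q-1}\Big)\Big(1+\Big(3+\frac{14}{\Lambda}\Big)\min\Big\{1,\frac\Lambda K\Big\}\Big).
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:G}.
\end{proof}

For $q>h\Lambda$, the $\log\log\Lambda$ deterioration of~\cite[Corollary~2]{malik} is thus replaced by an absolute constant, with the same cache contents.

\subsection{Converse bounds}\label{sec:conv}
We first ask whether coordinated coefficients, or a better linear delivery, could substantially reduce the delay.

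\begin{theorem}\label{th:lin}
Fix a topology $\A$ and states of the form~\eqref{eq:state}, where each $c_k$ is an arbitrary nonzero vector with support contained in $A_k$. Every $\F_q$-linear delivery, for any packet length, satisfies
\begin{equation}\label{eq:lin}
T(\A)\ge(1-\gamma)\max\Big\{1,\ \max_{U\ne\emptyset}\frac{\nu(U)}{|U|}\Big\}\ge\frac\gamma2\,\Toff(\A).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lin}.
\end{proof}

For fixed $\gamma$, Theorem~\ref{th:off} is therefore order-optimal within this class on every topology. When access is limited by proximity, we can compare it with all schemes, and the gap no longer grows as $\gamma$ decreases.

\begin{definition}
A topology is \emph{$(w,\eta)$-local}, where $0<\eta\le1$, if there is a random partition of $[\Lambda]$ into clusters of at most $w$ caches such that each $A_k$ lies inside a cluster with probability at least $\eta$.
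\end{definition}

The disjoint groups of $h$ neighboring caches in~\cite{malik} are $(h,1)$-local. Overlapping neighborhoods are handled by randomly shifted intervals or squares. If the caches lie on a line and each $A_k$ lies within $h$ consecutive caches, the topology is $(2h,1/2)$-local. If they lie on a square grid and each $A_k$ lies within an $r\times r$ window, it is $(4r^2,1/4)$-local.

\begin{theorem}\label{th:local}
Let $\A$ be $(w,\eta)$-local with $w\gamma\le1/3$. Every scheme with states of at most $\gamma NB$ symbols satisfies
\begin{equation}
T(\A)\ge\frac{\eta}{11}\,\Toff(\A).
\end{equation}
This holds even if the placement, the states and the delivery are nonlinear and designed for $\A$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:local}.
\end{proof}

\section{Going Beyond Perfect Load Balancing}\label{sec:poly}
Theorem~\ref{th:local} leaves room for improvement when the access sets are spread over the network. By Theorem~\ref{th:lin}, a linear scheme needs different states to gain in order at fixed $\gamma$. We now give such states.

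\subsection{Polynomial placement}
Split each file into $\binom{\Lambda+t-1}{t}$ packets, and regard them as the coefficients of a homogeneous polynomial $W(x_1,\dots,x_\Lambda)$ of degree $t$. Cache $\lambda$ stores the coefficients of the monomials divisible by $x_\lambda$. This placement is uncoded, and it uses a fraction $t/(\Lambda+t-1)\le\gamma$ of the library. User $k$ draws $c_k$ as before and keeps one directional derivative of each file:
\begin{equation}\label{eq:state2}
Z_k=\Big(\sum_{\lambda\in A_k}c_{k,\lambda}\frac{\partial W^n}{\partial x_\lambda}\Big)_{n\in[N]}.
\end{equation}
A homogeneous polynomial of degree $t-1$ has $\binom{\Lambda+t-2}{t-1}$ coefficients, which is also the number of packets per file in one cache. Define
\begin{equation}\label{eq:Rh}
R_h=\frac{\binom{\Lambda+t+h-1}{t+h}}{\binom{\Lambda+t-1}{t}}
=\frac{\binom{\Lambda+t+h-1}{h}}{\binom{t+h}{h}}
=\prod_{i=1}^h\frac{\Lambda+t+i-1}{t+i}\le\Big(1+\frac1\gamma\Big)^h.
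\end{equation}

\begin{theorem}\label{th:poly}
Let $q>h$ be prime. For every topology $\A$, the blind states~\eqref{eq:state2} admit a linear delivery with
\begin{equation}\label{eq:poly}
E[T(\A)]\le\Big(1+\frac{h\Lambda^{2h}}{q-1}\Big)R_h\,\mu.
\end{equation}
Conversely, $T(\A)\ge(1-h\gamma)\mu$ for every scheme, even with coded placement and full states.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:poly}.
\end{proof}

For fixed $h$ and fixed $\gamma<1/h$, the optimal delay is thus $\Theta(\mu)$ on every topology. The number of users around a cache no longer determines its order. What matters is how many users have \emph{all} their caches in common.

\subsection{Optimal average delay with random choices}
For $h$ random choices, let $\overline T^*_h$ be the infimum of $E[T(\A)]$ over all $q$, all $B$, and all schemes with uncoded placement at the caches. The states may be coded and coordinated.

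\begin{theorem}\label{th:avg}
Let $g=\binom{t+h}{h}$ and $\kappa=K/\binom\Lambda h$. For $h$ random choices,
\begin{equation}\label{eq:avg}
\frac{\binom{\Lambda-t}{h}}{\binom\Lambda h}\max\Big\{E[\mu],\frac Kg\Big\}
\le\overline T^*_h\le
R_h\min\Big\{E[\mu],\big(\sqrt\kappa+\sqrt{\ln g}\big)^2\Big\}.
\end{equation}
The lower bound holds even with full states. The blind scheme of Theorem~\ref{th:poly} attains the upper bound within the factor $1+h\Lambda^{2h}/(q-1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:avg}. The term $K/g$ comes from the acyclic index coding argument used in~\cite{brunero}, which we repeat for independent access sets.
\end{proof}

\begin{corollary}\label{co:scale}
Fix $h\ge2$, and consider $h$ random choices with uncoded placement.
\begin{enumerate}
\item If $\gamma$ is fixed and $\Lambda\to\infty$, then $\overline T^*_h=\Theta(E[\mu])$ for all $K$. In particular,
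\begin{equation}\label{eq:scale}
\overline T^*_h=\begin{cases}
\Theta(1)&K\le\Lambda^{h-\beta}\text{ for a fixed }\beta>0,\\
\Theta\big(\frac{\log\Lambda}{\log\log\Lambda}\big)&K=\Theta(\Lambda^h),\\
\Theta(K/\Lambda^h)&K=\Omega(\Lambda^h\log\Lambda).
\end{cases}
\end{equation}
For $\gamma<1/h$, the same laws hold when coded placement is allowed.
\item If $\gamma\to0$ and $K/(\Lambda^h\log(t+1))\to\infty$, then
\begin{equation}\label{eq:sharp}
\overline T^*_h=(1+o(1))\frac{K}{\binom{t+h}{h}}=(1+o(1))\frac{t+1}{\binom{t+h}{h}}\,T_{min}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:avg}.
\end{proof}

\begin{example}
Let $K=10^6$, $\Lambda=100$, $t=5$ and $h=2$. Perfect balance gives $T_{min}\approx158{,}333$, while~\eqref{eq:avg} gives $42{,}900\le\overline T^*_2\le67{,}500$. The number of packets per file grows from $\binom{100}{5}$ to $\binom{104}{5}$, an increase of about $22\%$.
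\end{example}

\subsection{Comparison with the state of the art}
Table~\ref{tab:soa} compares~\eqref{eq:scale} with~\cite[Theorem~4]{malik}. The $\log\Lambda/\log\log\Lambda$ penalty that~\cite{malik} found at $K=\Theta(\Lambda)$ without load balancing reappears at $K=\Theta(\Lambda^h)$, and there it cannot be avoided under the assumptions of Corollary~\ref{co:scale}.

\begin{table}[t]
\centering
\caption{Average delay with $h$ random choices and uncoded placement, for fixed $\gamma$ and $h\ge2$.}
\label{tab:soa}
\begin{tabular}{|l|l|l|}
\hline
&Least loaded cache~\cite{malik}&Optimum with coded states\\\hline
$K=\Theta(\Lambda)$&$\Theta(\log\log\Lambda)$&$\Theta(1)$\\\hline
$K=\Theta(\Lambda^a)$, $1<a<h$&$\Theta(\Lambda^{a-1})$&$\Theta(1)$\\\hline
$K=\Theta(\Lambda^h)$&$\Theta(\Lambda^{h-1})$&$\Theta(\log\Lambda/\log\log\Lambda)$\\\hline
$K=\Omega(\Lambda^h\log\Lambda)$&$\Theta(K/\Lambda)$&$\Theta(K/\Lambda^h)$\\\hline
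\end{tabular}
\end{table}

The scheme of~\cite{mkr} can also be made to respect our state size, by running it with parameter $\lfloor t/h\rfloor$ in place of $t$. Repeating it $\mu$ times then gives the orders in~\eqref{eq:scale}, so the polynomial placement is not needed for these orders alone. The resulting gain, however, is $\binom{\lfloor t/h\rfloor+h}{h}$. For large $t$ this is smaller than the gain in~\eqref{eq:sharp} by a factor approaching $h^h$. Equation~\eqref{eq:sharp} shows that, in its regime, the whole of this loss is avoidable: to first order, one random combination of $h$ caches is as useful as all $h$ of them.

\section{Conclusions}
Once users may keep a linear combination of the caches they reach, the offline delay is attainable over a large field without any coordination during association. In local networks with small caches, this is within a constant factor of the information-theoretic limit. With random choices and many users, perfect balance is not the limit. For fixed $h$ and uncoded placement, the optimal gain as $\gamma\to0$ is asymptotically $\binom{t+h}{h}$ rather than $t+1$.

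We have not determined the leading constant for random choices with $\Lambda\ll K\ll\Lambda^h$, nor whether Theorem~\ref{th:lin} extends to nonlinear delivery.

\appendices
\section{Proof of Theorem~\ref{th:off}}\label{ap:off}
We describe the scheme for packets of one symbol. Longer packets are treated symbol by symbol.

Let $V=\F_q^\Lambda$ have standard basis $e_1,\dots,e_\Lambda$. Identify a file with $W=\sum_SW_Se_S\in\Ext^tV$, where $e_S$ is the wedge product of the $e_\lambda$, $\lambda\in S$, in increasing order. For $c\in\F_q^\Lambda$, write $\langle c,u\rangle=\sum_\lambda c_\lambda u_\lambda$ and define the contraction
\[
\iota_c(u_1\wedge\dots\wedge u_r)=\sum_{i=1}^r(-1)^{i-1}\langle c,u_i\rangle\,
u_1\wedge\dots\wedge u_{i-1}\wedge u_{i+1}\wedge\dots\wedge u_r.
\]
Contraction with the $\lambda$th unit vector is the map $\iota_\lambda$ of~\eqref{eq:iota}, and $\iota_c=\sum_\lambda c_\lambda\iota_\lambda$. Hence $Z_k=(\iota_{c_k}W^n)_n$. The definition also gives
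\begin{equation}\label{eq:leib}
\iota_c(u\wedge W)=\langle c,u\rangle W-u\wedge\iota_cW.
\end{equation}

For $c\ne0$, let $H_c=\{u:\langle c,u\rangle=0\}$. Extend a basis of $H_c$ by a vector $u$ with $\langle c,u\rangle=1$. The map $\iota_c$ deletes $u$ from the basis products that begin with $u$, and annihilates those that do not contain it. Therefore
\begin{equation}\label{eq:image}
\iota_c\big(\Ext^rV\big)=\Ext^{r-1}H_c,\qquad\iota_c\iota_c=0.
\end{equation}
In particular, $\iota_{c_k}W$ lies in a known space of dimension $\binom{\Lambda-1}{t-1}=\gamma\binom\Lambda t$, so the state has the required size.

\begin{lemma}\label{le:round}
Any $s$ users with linearly independent coefficient vectors can be served in time $R(s)$.
\end{lemma}
\begin{proof}
Call the users $1,\dots,s$. Choose $u_1,\dots,u_s\in V$ with $\langle c_i,u_k\rangle=\delta_{ik}$, and announce them in the header. Broadcast
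\[
X=\sum_{k=1}^su_k\wedge W^{d_k}.
\]
By~\eqref{eq:leib},
\[
W^{d_i}=\iota_{c_i}X+\sum_{k=1}^su_k\wedge\iota_{c_i}W^{d_k},
\]
and user $i$ can compute the right side from $X$ and $Z_i$.

The $u_k$ are independent, so they extend to a basis of $V$. In the induced basis of $\Ext^{t+1}V$, the message $X$ involves only products that contain at least one of $u_1,\dots,u_s$. There are $\binom\Lambda{t+1}-\binom{\Lambda-s}{t+1}$ such products, which gives~\eqref{eq:R}.
\end{proof}

The next lemma is stated for monomials of any degree, since Appendix~\ref{ap:poly} also uses it. Its case $j=1$ is the classical link between matchings and generic rank~\cite{edmonds67}.

\begin{lemma}\label{le:generic}
Let $m_1,\dots,m_s$ be distinct monomials of degree $j$ in $x_1,\dots,x_\Lambda$, where $m_k$ involves only variables indexed by $A_k$. The matrix $[m_i(c_k)]_{i,k\in[s]}$ is singular with probability at most $js/(q-1)$.
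\end{lemma}
\begin{proof}
Regard the $c_{k,\lambda}$ with $\lambda\in A_k$ as indeterminates. The determinant is a signed sum of the products $\prod_km_{\pi(k)}(c_k)$ over all permutations $\pi$. Different users have disjoint indeterminates and the $m_i$ are distinct, so the nonzero products are distinct monomials. The product for the identity permutation is nonzero. Thus the determinant is a nonzero polynomial of degree $js$. By the Schwartz--Zippel lemma~\cite{schwartz}, it vanishes with probability at most $js/(q-1)$ when its arguments are independent and uniform on a set of size $q-1$.
\end{proof}

To prove the theorem, the transmitter takes an assignment that attains $\Toff(\A)$, chosen from $\A$ alone, and groups the users into its rounds. In round $i$, the $s_i$ users are assigned to distinct caches. Apply Lemma~\ref{le:generic} with $j=1$, giving each user the variable of its assigned cache. Except with probability at most $s_i/(q-1)$, the coefficient vectors of the round are independent, and Lemma~\ref{le:round} serves the round in time $R(s_i)$. Since $\sum_is_i=K$, the union bound and~\eqref{eq:TL} give~\eqref{eq:main}.

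It remains to serve a round whose vectors are dependent. Let $J$ be any subset of its users. They are assigned to distinct caches, so $|\bigcup_{k\in J}A_k|\ge|J|$. The support of $c_k$ is exactly $A_k$. Hence the supports of a maximal independent subfamily of $(c_k)_{k\in J}$ cover $\bigcup_{k\in J}A_k$, and
\[
|J|\le h\cdot\operatorname{rank}(c_k)_{k\in J}.
\]
The matroid partition theorem~\cite{edmonds65} states that a finite family of vectors splits into $h$ independent subfamilies if this inequality holds for every $J$. Applying Lemma~\ref{le:round} to each subfamily serves the round in time at most $hR(s_i)$. This proves $T(\A)\le h\,\Toff(\A)$. Since $s_i\le\Lambda$, the expected duration of round $i$ is at most $\big(1+\frac{(h-1)\Lambda}{q-1}\big)R(s_i)$, and summing over $i$ gives~\eqref{eq:mean}.

\section{Proof of Corollary~\ref{co:G}}\label{ap:G}
The following bound is used here and in the next two appendices.

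\begin{lemma}\label{le:hall}
For an integer $\theta\ge1$, let $\Delta_\theta=\max_{U\subseteq[\Lambda]}(\nu(U)-\theta|U|)\ge0$. Then
\[
\Toff(\A)\le\theta R(\min\{K,\Lambda\})+\Delta_\theta.
\]
In particular, $\Toff(\A)\le\theta^*R(\min\{K,\Lambda\})$ for $\theta^*=\lceil\max_{U\ne\emptyset}\nu(U)/|U|\rceil$.
\end{lemma}
\begin{proof}
Replace each cache by $\theta$ copies. A set $J$ of users with $U=\bigcup_{k\in J}A_k$ reaches $\theta|U|\ge\nu(U)-\Delta_\theta\ge|J|-\Delta_\theta$ copies. By the defect form of Hall's theorem, all but at most $\Delta_\theta$ users can be matched to distinct copies. Assign the others arbitrarily within their access sets. Each of the first $\theta$ rounds lasts at most $R(\min\{K,\Lambda\})$. The later rounds contain at most $\Delta_\theta$ users in total, and $R(s)\le s$. Finally, $\Delta_{\theta^*}=0$.
\end{proof}

It is known that $\theta^*$ is close to $K/\Lambda$ for two random choices~\cite{sanders}. We include a short proof of the estimate that we need.

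Let $b=\lceil K/\Lambda\rceil$. Fix a set $U$ of size $u\ge1$, and put $x=u/\Lambda$ and $z=(1+x)/x\ge2$. Each user is confined to $U$ independently with probability at most $x^2$, so
\[
E[z^{\nu(U)}]\le\big(1+x^2(z-1)\big)^{b\Lambda}=(1+x)^{b\Lambda}\le z^{bu}.
\]
The last step is equivalent to $(1-x)\ln(1+x)+x\ln x\le0$, which follows from $\ln(1+x)\le x$ and $\ln x\le x-1$. For an integer $i\ge2$, Markov's inequality gives
\[
P[\nu(U)\ge(b+i)u+1]\le z^{-iu-1}\le x\,z^{-iu}.
\]
There are at most $(e/x)^u$ sets of size $u$, and
\[
\frac ex\,z^{-i}=\frac{ex}{(1+x)^2}\,z^{2-i}\le\frac e4\,2^{2-i}.
\]
Consequently
\[
P[\theta^*>b+i]\le\frac{2^{2-i}}{\Lambda}\sum_{u\ge1}u\Big(\frac e4\Big)^u\le\frac{7\cdot2^{2-i}}{\Lambda}.
\]
Summing over $i\ge2$ yields
\[
E[\theta^*]\le b+2+\frac{14}\Lambda\le\max\Big\{1,\frac K\Lambda\Big\}+3+\frac{14}\Lambda.
\]
The corollary now follows from Lemma~\ref{le:hall}, \eqref{eq:Tmin} and~\eqref{eq:mean}.

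\section{Proof of Theorem~\ref{th:lin}}\label{ap:lin}
Let the packet length be $\ell$, so that files lie in $\Ext^tV\otimes\F_q^\ell$ and $B=\ell\binom\Lambda t$. Contractions act on the first factor. Fix distinct requests and a nonempty set $U$, and let $J=\{k:A_k\subseteq U\}$. Set to zero all files that are not requested by $J$. The broadcast is then
\[
X=\sum_{i\in J}C_iW^{d_i}
\]
for linear maps $C_i$ into a space of dimension at most $T(\A)B$.

The pair $(X,Z_k)$ is a linear function of the files and determines $W^{d_k}$. Hence there are linear maps $D_k$ and $D'_k$ with $W^{d_k}=D_kX+D'_kZ_k$.

For $i,k\in J$ and $y\in\Ext^{t+1}V\otimes\F_q^\ell$, take $W^{d_i}=\iota_{c_k}y$ and set all other files to zero. By~\eqref{eq:image} we have $Z_k=0$, so
\begin{equation}\label{eq:block}
D_kC_i\,\iota_{c_k}=\delta_{ik}\,\iota_{c_k}\qquad\text{on }\Ext^{t+1}V\otimes\F_q^\ell.
\end{equation}
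Let $\Phi$ be the block matrix whose $(k,i)$ block is the left side of~\eqref{eq:block}. It is block diagonal. By~\eqref{eq:image}, each diagonal block has rank $\ell\binom{\Lambda-1}{t}=(1-\gamma)B$, so $\Phi$ has rank $\nu(U)(1-\gamma)B$.

Since every $c_k$ with $k\in J$ is supported in $U$, we can also write
\[
\Phi_{k,i}=\sum_{\lambda\in U}(c_{k,\lambda}D_k)(C_i\,\iota_\lambda).
\]
For each $\lambda$, the first factor depends only on $k$ and the second only on $i$. Thus $\Phi$ is a sum of $|U|$ matrices, each of which factors through the broadcast space. It follows that
\[
\nu(U)(1-\gamma)B\le|U|\,T(\A)B.
\]
Taking $U=[\Lambda]$ and a single diagonal block in~\eqref{eq:block} also gives $T(\A)\ge1-\gamma$. This proves the first inequality in~\eqref{eq:lin}. The second follows from Lemma~\ref{le:hall}, since $R(\Lambda)\le(1-\gamma)/\gamma$ and $\lceil x\rceil\le2\max\{1,x\}$.

\section{Proof of Theorem~\ref{th:local}}\label{ap:local}
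We use a standard averaged form of the cut-set bound of~\cite{man}. Write $T=T(\A)$.

\begin{lemma}\label{le:cut}
Every scheme, even with full states, satisfies $T\ge\nu(U)(1-\gamma|U|)$ for all $U\subseteq[\Lambda]$. If the states have at most $\gamma NB$ symbols, then also $T\ge r(1-\gamma r)$ for all $r\in[K]$.
\end{lemma}
\begin{proof}
Measure entropy in $q$-ary symbols. Suppose that the states of $r$ users are functions of a variable $Y$ with $H(Y)\le\alpha NB$. These users may request any $r$-subset $D$ of the files, so $H(W^D\mid Y)\le TB$. By Han's inequality, the average of $H(W^D\mid Y)$ over $D$ is at least
\[
\frac rN H(W^1,\dots,W^N\mid Y)\ge r(1-\alpha)B.
\]
For the first claim, let $Y$ be the contents of the caches in $U$. For the second, let $Y$ be the states of any $r$ users.
\end{proof}

Put $\theta=\lfloor9\gamma T/(2\eta)\rfloor+1$, and let $U$ attain $\Delta_\theta$. By locality, the sum $\sum_C\nu(U\cap C)$ over the clusters $C$ has expectation at least $\eta\nu(U)$. Hence some partition satisfies
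\[
\sum_C\big(\nu(U\cap C)-\eta\theta|U\cap C|\big)\ge\eta\Delta_\theta.
\]
Let $U_1,\dots,U_p$ be the sets $U\cap C$ whose terms are nonnegative. They are disjoint, and
\[
|U_i|\le w\le\frac1{3\gamma},\qquad\nu(U_i)\ge\eta\theta|U_i|,\qquad\sum_i\nu(U_i)\ge\eta\Delta_\theta.
\]
Note that $\nu$ is superadditive on disjoint sets, because access sets are nonempty.

Suppose that $\sum_i|U_i|\ge1/(3\gamma)$. Adding the sets one at a time, we find a union $U'$ with $1/3\le\gamma|U'|\le2/3$. Lemma~\ref{le:cut} then gives
\[
T\ge\eta\theta|U'|(1-\gamma|U'|)\ge\frac{2\eta\theta}{9\gamma}>T,
\]
a contradiction. Therefore $\sum_i|U_i|<1/(3\gamma)$, and Lemma~\ref{le:cut} applied to $\bigcup_iU_i$ gives $T\ge\frac23\eta\Delta_\theta$. By Lemma~\ref{le:hall},
\begin{equation}\label{eq:six}
\Toff(\A)\le\frac\theta\gamma+\Delta_\theta\le\frac{9T}{2\eta}+\frac1\gamma+\frac{3T}{2\eta}=\frac{6T}{\eta}+\frac1\gamma.
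\end{equation}

If $K\ge1/(3\gamma)$, take $r=\lceil1/(3\gamma)\rceil\le K$. Since $\gamma\le1/3$, we have $1/3\le\gamma r\le2/3$, and Lemma~\ref{le:cut} gives $T\ge2/(9\gamma)$. Then~\eqref{eq:six} yields $\Toff(\A)\le(6/\eta+9/2)T\le11T/\eta$.

If $K<1/(3\gamma)$, take $r=K$ in Lemma~\ref{le:cut}. This gives $T\ge\frac23K\ge\frac23\Toff(\A)$, which completes the proof.

\section{Proof of Theorem~\ref{th:poly}}\label{ap:poly}
The converse is Lemma~\ref{le:cut}, applied to a most frequent access set.

For achievability, fix for each access set $A$ a monomial $m_A$ of degree $h$ whose variables are exactly the $x_\lambda$ with $\lambda\in A$. Distinct sets have distinct monomials. There are $\mu$ rounds, and round $i$ serves the $i$th user of every access set $A$ with $v_A\ge i$.

Consider one round, with users $1,\dots,s$. Their access sets are distinct, so $s\le\Lambda^h$. Suppose that the matrix $[m_{A_i}(c_k)]$ is invertible. Then there are polynomials $p_1,\dots,p_s$ in the span of $m_{A_1},\dots,m_{A_s}$ with $p_k(c_i)=\delta_{ik}$. The transmitter announces them in the header and broadcasts
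\begin{equation}
X=\sum_{k=1}^sp_k\,W^{d_k}.
\end{equation}

Write $\partial_c=\sum_\lambda c_\lambda\,\partial/\partial x_\lambda$. Every homogeneous polynomial $p$ of degree $h$ satisfies $\partial_c^hp=h!\,p(c)$, as one checks on monomials. The Leibniz rule therefore gives
\begin{equation}
\partial_{c_i}^hX=h!\,W^{d_i}+\sum_{k=1}^s\sum_{r=1}^h\binom hr\big(\partial_{c_i}^{h-r}p_k\big)\,\partial_{c_i}^{r-1}\big(\partial_{c_i}W^{d_k}\big).
\end{equation}
User $i$ holds $\partial_{c_i}W^n$ for every $n$, so it can compute the double sum. Since $q>h$ is prime, $h!$ is invertible, and the user recovers $W^{d_i}$.

Only monomials of degree $t+h$ that are divisible by some $m_{A_k}$ can occur in $X$, and only their coefficients are sent. Call the number of these monomials, divided by $\binom{\Lambda+t-1}{t}$, the \emph{nominal duration} of the round. It is at least $1$, because the multiples of a single $m_{A_k}$ already number $\binom{\Lambda+t-1}{t}$.

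If the matrix is singular, the transmitter sends the $s$ files uncoded, which takes at most $s$ times the nominal duration. By Lemma~\ref{le:generic}, this happens with probability at most $hs/(q-1)$. The expected duration of the round is thus at most $1+h\Lambda^{2h}/(q-1)$ times its nominal duration.

A monomial $m$ of degree $t+h$ is counted in exactly $\max\{v_A:m_A\mid m\}$ rounds, where an empty maximum is zero. Summing over the rounds, we obtain
\begin{equation}\label{eq:count}
E[T(\A)]\le\Big(1+\frac{h\Lambda^{2h}}{q-1}\Big)\frac{1}{\binom{\Lambda+t-1}{t}}\sum_{\deg m=t+h}\ \max_{A:\,m_A\mid m}v_A.
\end{equation}
The sum has $\binom{\Lambda+t+h-1}{t+h}$ terms, each at most $\mu$. Together with~\eqref{eq:Rh}, this proves~\eqref{eq:poly}.

\section{Proof of Theorem~\ref{th:avg} and Corollary~\ref{co:scale}}\label{ap:avg}
\subsection{Upper bound}
Each $v_A$ with $|A|=h$ is binomial with mean $\kappa$, so $E[(1+\xi)^{v_A}]\le e^{\kappa\xi}$ for $\xi>0$. Let $Y$ be the maximum of at most $n$ of these variables. Jensen's inequality gives $(1+\xi)^{E[Y]}\le ne^{\kappa\xi}$, that is,
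\begin{equation}\label{eq:max}
E[Y]\le\frac{\ln n+\kappa\xi}{\ln(1+\xi)}.
\end{equation}
A monomial of degree $t+h$ involves at most $t+h$ variables, so each maximum in~\eqref{eq:count} ranges over at most $g$ sets. Take $n=g$ and $\xi=\sqrt{(\ln g)/\kappa}$, and use $\ln(1+\xi)\ge\xi/(1+\xi)$. Each of these maxima then has expectation at most $(\sqrt\kappa+\sqrt{\ln g})^2$. Its expectation is also at most $E[\mu]$. Averaging~\eqref{eq:count} over $\A$ and letting $q\to\infty$ proves the upper bound in~\eqref{eq:avg}.

\subsection{Lower bound}
Fix an uncoded placement, and give all users full states. Let $y_s$ be the fraction of library symbols stored in exactly $s$ caches. Then $\sum_sy_s=1$ and $\sum_ssy_s\le t$.

Fix a topology, distinct requests, and an ordering of the caches. \emph{Mark} a symbol of $W^{d_k}$ if every cache that stores it comes after all caches of $A_k$. We claim that the broadcast and the unmarked library symbols determine the marked ones.

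To see this, process the users in nondecreasing order of the position of their last cache. The caches of user $k$ store no marked symbol of its own file or of the file of a later user. Once the earlier files have been decoded, these caches are known, and $W^{d_k}$ can be decoded in turn. This proves the claim, so the number of marked symbols is at most $T(\A)B$.

Now draw the topology, the distinct requests and the ordering independently and uniformly. A symbol of $W^{d_k}$ stored in a given set of $s$ caches is marked exactly when $A_k$ avoids this set and precedes it. This has probability
\[
f(s)=\frac{a(s)}{\binom{s+h}{h}},\qquad\text{where }a(s)=\frac{\binom{\Lambda-s}{h}}{\binom\Lambda h}.
\]
The sequences $a(s)$ and $\binom{s+h}{h}^{-1}=h\int_0^1x^{h-1}(1-x)^s\,dx$ are nonnegative, nonincreasing and convex on $\{0,\dots,\Lambda\}$. So is their product $f$. By Jensen's inequality,
\[
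E[T(\A)]\ge K\sum_sy_sf(s)\ge Kf(t)=a(t)\frac Kg.
\]

For the other term, let $A^*$ be a most frequent access set, with ties broken uniformly. The variables $v_A$ are exchangeable, so $A^*$ is uniform and independent of $\mu$. The $\mu$ users with access set $A^*$ must obtain from the broadcast all requested symbols that are absent from these caches. Averaging over distinct requests, $T(\A)$ is at least $\mu$ times the fraction of the library that is absent from $A^*$. Therefore
\[
E[T(\A)]\ge E[\mu]\sum_sy_sa(s)\ge a(t)E[\mu],
\]
which completes the proof of Theorem~\ref{th:avg}.

\subsection{Scaling laws}
For fixed $\gamma$ and $h$, we have $a(t)\to(1-\gamma)^h>0$ and $R_h\le(1+1/\gamma)^h$. Thus~\eqref{eq:avg} gives $\overline T^*_h=\Theta(E[\mu])$. For $\gamma<1/h$, the converse in Theorem~\ref{th:poly} extends this to coded placement.

The variable $\mu$ is the maximum load of $K$ balls thrown into $n=\binom\Lambda h=\Theta(\Lambda^h)$ bins. Taking $\xi=(\ln n)/\kappa$ in~\eqref{eq:max} gives
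\[
E[\mu]\le\frac{2\ln n}{\ln\big(1+(\ln n)/\kappa\big)},
\]
which yields the three upper bounds in~\eqref{eq:scale}. The first and third lower bounds follow from $\mu\ge\max\{1,\kappa\}$. For the second, when $K=\Theta(n)$ the maximum load is $(1+o(1))\ln n/\ln\ln n$ with probability $1-o(1)$~\cite[Theorem~1]{raab}.

Finally, let $\gamma\to0$, so that $\Lambda\ge1/\gamma\to\infty$. Then
\[
a(t)\to1,\qquad R_h\kappa=\frac Kg\cdot\frac{\binom{\Lambda+t+h-1}{h}}{\binom\Lambda h}=(1+o(1))\frac Kg.
\]
Since $\ln g\le h\ln(t+1)$, the assumption on $K$ gives $(\ln g)/\kappa\to0$. Hence~\eqref{eq:avg} yields $\overline T^*_h=(1+o(1))K/g$. As $K/\Lambda\to\infty$, we also have $T_{min}=(1+o(1))K/(t+1)$, and~\eqref{eq:sharp} follows.

\begin{thebibliography}{99}
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{pue} E.~Parrinello, A.~\"Unsal, and P.~Elia, ``Fundamental limits of coded caching with multiple antennas, shared caches and uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, 2020.
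\bibitem{jin} S.~Jin, Y.~Cui, H.~Liu, and G.~Caire, ``A new order-optimal decentralized coded caching scheme with good performance in the finite file size regime,'' \emph{IEEE Trans. Commun.}, 2019.
\bibitem{malik} A.~Malik, B.~Serbetci, E.~Parrinello, and P.~Elia, ``Fundamental limits of stochastic shared caches networks,'' arXiv:2005.13847, 2020.
\bibitem{sizes} A.~Malik, B.~Serbetci, and P.~Elia, ``Stochastic coded caching with optimized shared-cache sizes and reduced subpacketization,'' arXiv:2112.14114.
\bibitem{azar} Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal, ``Balanced allocations,'' \emph{SIAM J. Comput.}, 1999.
\bibitem{vocking} B.~V\"ocking, ``How asymmetry helps load balancing,'' \emph{J. ACM}, 2003.
\bibitem{sanders} P.~Sanders, S.~Egner, and J.~Korst, ``Fast concurrent access to parallel disks,'' \emph{Algorithmica}, 2003.
\bibitem{ma} Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users,'' in \emph{Proc. IEEE ISIT}, 2022.
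\bibitem{tuninetti} D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772, 2026.
\bibitem{mkr} P.~N. Muralidhar, D.~Katyal, and B.~S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE ITW}, 2021.
\bibitem{brunero} F.~Brunero and P.~Elia, ``Fundamental limits of combinatorial multi-access caching,'' arXiv:2110.07426, 2021.
\bibitem{yang} T.~Yang, K.~Wan, M.~Cheng, X.~Yi, R.~C. Qiu, and G.~Caire, ``A low-complexity framework for multi-access coded caching systems with arbitrary user-cache access topology,'' arXiv:2601.10175, 2026.
\bibitem{huang} W.~Huang, M.~Cheng, K.~Wan, X.~Li, R.~C. Qiu, and G.~Caire, ``Multiaccess coded caching with heterogeneous retrieval costs,'' arXiv:2601.10394, 2026.
\bibitem{siavoshani} M.~Jafari Siavoshani, F.~Parvaresh, A.~Pourmiri, and S.~P. Shariatpanahi, ``Coded load balancing in cache networks,'' arXiv:1707.09757, 2017.
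\bibitem{edmonds67} J.~Edmonds, ``Systems of distinct representatives and linear algebra,'' \emph{J. Res. Nat. Bur. Standards}, vol.~71B, 1967.
\bibitem{ho} T.~Ho \emph{et al.}, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{duursma} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, 2021.
\bibitem{wy} D.~Woodruff and S.~Yekhanin, ``A geometric approach to information-theoretic private information retrieval,'' \emph{SIAM J. Comput.}, 2007.
\bibitem{schwartz} J.~T. Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{J. ACM}, 1980.
\bibitem{edmonds65} J.~Edmonds, ``Minimum partition of a matroid into independent subsets,'' \emph{J. Res. Nat. Bur. Standards}, vol.~69B, 1965.
\bibitem{raab} M.~Raab and A.~Steger, ``Balls into bins: A simple and tight analysis,'' in \emph{Proc. RANDOM}, 1998.
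\end{thebibliography}
\end{document}
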